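\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xo}{\mathcal{X}^{\circ}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\;}

\begin{document}

\title[Which discretizations of the replicator dynamics converge?]
{Which discretizations of the replicator dynamics converge?\\
An exact criterion for partnership games}
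\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify discrete-time versions of the replicator dynamics by their behavior in
partnership games, that is, symmetric common-interest games with positive payoffs and
any number of players and actions. We allow every memoryless rule in which the growth
factor $R(t,\nu)$ of an action depends on its payoff $t$ and on the distribution $\nu$
of payoffs in the population, subject to smoothness and monotonicity assumptions. We
show that
(\emph{i})~if $\int t\log R(t,\nu)\,d\nu(t)\ge0$ for all $\nu$, then in every
partnership game the mean payoff never decreases and all interior orbits converge to
Nash equilibria;
(\emph{ii})~if this inequality fails for a single $\nu$, then the rule is Li--Yorke
chaotic in some partnership game, and its topological entropy is unbounded over these
games; and
(\emph{iii})~in the latter case, when payoffs are measured relative to the population
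mean, iterates of the rule approximate arbitrary smooth maps, so that chaos occurs on
open sets of initial states.
The games in (\emph{ii}) and (\emph{iii}) have many players and actions. Thus, over
the class of all partnership games, a rule converges exactly when it obeys Fisher's
fundamental theorem in its monotone form, and there is nothing in between convergence
and chaos.
\end{abstract}

\maketitle

\section{Introduction}

A population that keeps shifting toward its more successful actions might be expected
to come to rest when everybody's interests coincide. The replicator dynamics support
this expectation: in a game of common interest the mean payoff rises along every
nonstationary solution, which is a form of Fisher's fundamental theorem of natural
selection \cite{HS}. The replicator equation is, however, an idealization. It is
obtained by sending to zero the time step of a model of reproduction, imitation or
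learning, and these models need not behave like their limit.

Falniowski and Mertikopoulos \cite{FM} made this point by comparing three such models
in $2\times2$ congestion games. The biological model of intra-species competition
converges at every step size, whereas pairwise proportional imitation and exponential
weights can become chaotic. Their analysis rests on one-dimensional arguments adapted
to each formula, and it leaves open what protects a model from chaos. There are
infinitely many other discretizations, and one would like to decide the matter from
the update rule alone:
\begin{quote}
\centering\itshape
Which discrete-time models converge in all games of common interest,\\
and how badly can the others fail?
\end{quote}

\para{Our contributions}
We answer this question for \emph{partnership games}: symmetric common-interest games
with positive payoffs and no bound on the payoffs or on the numbers of players and
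actions. We consider rules that multiply the share of an action with payoff $t$ by a
factor $R(t,\nu)$, where $\nu$ is the current distribution of payoffs. Apart from
smoothness, we assume only that an action gains from a rise in its own payoff and
loses from a rise in a rival's. Call such a rule \emph{safe} if
\begin{equation}\label{eq:safe}\tag{S}
\int t\,\log R(t,\nu)\,d\nu(t)\ \ge\ 0\qquad\text{for every }\nu .
\end{equation}
This condition refers to a single step and involves no game. Our results are as
follows.
\begin{enumerate}
\item Under a safe rule, in every partnership game, the mean payoff never decreases
and every interior orbit converges to a Nash equilibrium.
\item Every other rule is Li--Yorke chaotic in some partnership game, and its
topological entropy can be made arbitrarily large by the choice of the game.
\item If payoffs are measured relative to the population mean, safe rules still
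converge, while every other rule can approximate any smooth map. In particular it can
have attracting cycles, and positive Lyapunov exponents on open sets.
\end{enumerate}
The criterion is easy to apply. For updates of the form $x_i'\propto x_i\varphi(u_i)$
it reduces to a two-point inequality for $\varphi$, which allows growth of order
$t\log t$ and no faster. It also shows that no rule which responds only to payoff
differences is safe, however strongly it is damped.

The main difficulty lies in (2). A rule that lowers the mean payoff in one step might
recover later, or might admit a different Lyapunov function, and all we know about it
is that \eqref{eq:safe} fails at one distribution. We construct a periodic motion that
stays close to this distribution at all times, and then build a game around it. The
resulting games are large, and we do not claim that \eqref{eq:safe} is necessary when
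the number of players is fixed.

\para{Related work}
For the biological model, monotonicity of the mean payoff is classical: see Kingman
\cite{Kin} for two players and Baum and Eagon \cite{BE} in general. Losert and Akin
\cite{LA} proved convergence of orbits for two players. The passage from
\eqref{eq:safe} to monotonicity is the Jensen argument behind the generalized EM
algorithm \cite{BPSW,DLR}, and we claim no novelty for it. Our convergence proof
combines a quantitative version of that argument with a theorem of Absil, Mahony and
Andrews \cite{AMA}. To our knowledge, the converse statements (2) and (3) are new.

On the negative side, Palaiopanos, Panageas and Piliouras \cite{PPP} contrasted the
linear and exponential forms of multiplicative weights and proved chaos for the latter.
Chaos was then established in two-route nonatomic games \cite{CFMP}, for regularized
learning \cite{FTRL}, and for various revision protocols \cite{FM,BCF}, and its
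statistical properties are studied in \cite{NIM}. These results concern particular
families of rules, and their proofs pass through interval maps. Andrade, Frongillo and
Piliouras \cite{AFP} showed that the continuous-time replicator dynamics approximate
arbitrary systems in general matrix games. In partnership games this is impossible, so
the complexity in (3) is due entirely to discretization.

Our proofs borrow several general ideas. Looking for a symmetric cycle first and
interpolating an objective afterwards is the approach of Goujaud, Taylor and
Dieuleveut \cite{GTD} to the heavy-ball method. Gluing local models by monomials of
high degree is in the spirit of Viro's patchworking \cite{Viro}. The chaotic set arises
from expansion and folding, as with Marotto's snap-back repellers \cite{Mar}.

\para{Notation}
We write $v\cdot w$ for the Euclidean inner product, $v\odot w$ for the entrywise
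product, and $\one$ for the all-ones vector. Quotients, logarithms and exponentials of
vectors are entrywise, and $y^{\pi}=\prod_iy_i^{\pi_i}$. The unit mass at $t$ is
denoted by $[t]$, and $\Z_N$ denotes the integers modulo $N$.

\section{Preliminaries}

A state of a population with $m$ actions is a point of the unit simplex
$\X\subset\R^m$, whose relative interior is denoted by $\Xo$. A \emph{partnership
game} with $k\ge2$ players is an array of positive numbers $A_{i_1\dots i_k}$ that is
invariant under permutations of its indices. Agents are matched at random in groups of
$k$, and each member of a group playing $i_1,\dots,i_k$ receives $A_{i_1\dots i_k}$.
The payoff of action $i$ and the mean payoff are
\[
u_i(x)=\sum_{i_2,\dots,i_k}A_{i\,i_2\dots i_k}\,x_{i_2}\cdots x_{i_k},
\qquad P(x)=x\cdot u(x).
\]
Thus $u=\frac1k\nabla P$, and specifying a partnership game amounts to specifying a
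homogeneous polynomial $P$ of degree $k$ in which every monomial has a positive
coefficient. In population genetics this is viability selection at one locus with
ploidy $k$. A state $x$ is a \emph{Nash equilibrium} if $u_i(x)\le P(x)$ for all $i$.
The replicator dynamics are
\begin{equation}\label{eq:RD}\tag{RD}
\dot x_i=x_i\,\bigl(u_i(x)-P(x)\bigr).
\end{equation}
Along them $\dot P=k\sum_ix_i(u_i-P)^2$, so they have no periodic or chaotic motion in
any partnership game.

Let $\PP$ be the set of finitely supported probability measures on $(0,\infty)$.
Convergence in $\PP$ means weak convergence with supports in a common compact subset
of $(0,\infty)$. A state $x$ and a payoff vector $v\in(0,\infty)^m$ determine the
\emph{payoff distribution} $\nu_{x,v}=\sum_ix_i[v_i]\in\PP$.

\section{Dynamics}

\begin{definition}\label{def:rule}
A \emph{selection rule} is a function $R\colon(0,\infty)\times\PP\to(0,\infty)$ with
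$\int R(t,\nu)\,d\nu(t)=1$ for all $\nu$ and with the following two properties.
\begin{enumerate}[(R1)]
\item $R$ and $\partial_tR$ are continuous, and $\partial_tR>0$.
\item For every $m$, the map $F$ given by $F_i(x,v)=x_i\,R(v_i,\nu_{x,v})$ is $C^1$ on
$\Xo\times(0,\infty)^m$, and there $\partial F_i/\partial v_j<0$ for $i\ne j$.
\end{enumerate}
The rule is \emph{safe} if it satisfies \eqref{eq:safe} for all $\nu\in\PP$.
\end{definition}

In a partnership game, a rule defines the continuous map
\[
f\colon\X\to\X,\qquad f(x)=F(x,u(x)).
\]
We also consider \emph{relative payoffs}, for which the mean is held at a level
$\omega>0$, as when a fixed resource is divided in proportion to performance:
\[
f_\omega(x)=F\bigl(x,\ \omega\,u(x)/P(x)\bigr).
\]
The two maps coincide if the rule is invariant under rescaling of payoffs.

The step size $\delta$ is part of the rule. The two main families of examples follow.
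In the concrete cases below, $\delta$ enters only by rescaling payoffs, so safety does
not depend on its value.

\subsection*{Response rules}
Given a $C^1$ function $\varphi>0$ on $(0,\infty)$ with $\varphi'>0$, put
$R(t,\nu)=\varphi(t)/\int\varphi\,d\nu$. The biological model (Model~I of \cite{FM})
has $\varphi(t)=1+\delta t$, and exponential weights (Model~III) has
$\varphi(t)=e^{\delta t}$. Any choice with $\varphi(t)=1+\delta t+O(\delta^2)$
discretizes \eqref{eq:RD}.

\subsection*{Imitation rules}
Given a $C^1$ function $K>0$ with $\partial_1K>0$ and $K(t,s)+K(s,t)=2$, put
$R(t,\nu)=\int K(t,s)\,d\nu(s)$. Here $K(t,s)-1$ is the net probability with which an
agent earning $s$ copies an agent earning $t$. The Fermi rule has
$K=1+\tanh(\delta(t-s))$. Pairwise proportional imitation (Model~II) has
$K=1+\delta(t-s)$, which is positive only for small payoff differences. To obtain a
rule defined for all payoffs one must truncate it to $K=1+\chi(\delta(t-s))$, where
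$\chi$ is odd and $C^1$, $|\chi|<1$, $\chi'>0$, and $\chi$ is the identity near $0$.

\section{Analysis and results}

We use the same notion of chaos as \cite{FM}.

\begin{definition}[\cite{LY}]
A continuous map $f\colon\X\to\X$ is \emph{Li--Yorke chaotic} if there is an
uncountable set in which any two distinct points $x,y$ satisfy
\[
\liminf_{n\to\infty}|f^n(x)-f^n(y)|=0<\limsup_{n\to\infty}|f^n(x)-f^n(y)|.
\]
\end{definition}

\begin{theorem}\label{thm:main}
For a selection rule $R$, the following are equivalent.
\begin{enumerate}[\upshape(a)]
\item $R$ is safe.
\item In every partnership game, $P(f(x))\ge P(x)$ for all $x\in\X$.
\item In every partnership game, every orbit of $f$ converges, and its limit is a Nash
equilibrium if the orbit starts in $\Xo$.
\item In no partnership game is $f$ Li--Yorke chaotic.
\end{enumerate}
If $R$ is not safe, there is an integer $N$ with the following property. For every
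$B\ge2$, some partnership game has a compact $f^N$-invariant subset of $\Xo$ on which
$f^N$ is topologically conjugate to the one-sided full shift on $B$ symbols. In
particular, the topological entropy of $f$ in that game is at least $(\log B)/N$.
\end{theorem}

The invariant set in Theorem~\ref{thm:main} is not claimed to attract other orbits.
With relative payoffs, the failure of convergence can be seen on open sets.

\begin{theorem}\label{thm:relative}
Let $R$ be a selection rule.
\begin{enumerate}[\upshape(1)]
\item If $R$ is safe, then \textup{(b)} and \textup{(c)} also hold for $f_\omega$, for
every $\omega>0$.
\item Suppose that $R$ is not safe, and let $G\colon\R^d\to\R^d$ be smooth and
$\varepsilon>0$. Then there are a partnership game with $m>d$ actions, a level
$\omega$, an integer $N\ge2$ and a diffeomorphism $h\colon\R^{m-1}\to\Xo$ with the
following properties. On the closed unit ball $D$ of $\R^d\times\R^{m-1-d}$, the map
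$h^{-1}\circ f_\omega^N\circ h$ is $\varepsilon$-close in $C^1$ to
$(\xi,\xi')\mapsto(G(\xi),0)$. The sets $f_\omega^n(h(D))$, $0\le n<N$, are pairwise
disjoint.
\item If $R$ is not safe, then for some game and level, $f_\omega$ has an attracting
periodic orbit of period greater than one. For some other game and level, every orbit
of $f_\omega$ from a nonempty open set has a positive top Lyapunov exponent.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:safe} explains the special role of the biological model. For
$x\in\Xo$ let $p=x\odot v/(x\cdot v)$, which is the update of that model in the limit
$\delta\to\infty$. In terms of relative entropy, \eqref{eq:safe} reads
\[
\KL\bigl(p\,\|\,F(x,v)\bigr)\le\KL(p\,\|\,x).
\]
So a rule is safe exactly when it never moves the population away from the biological
update. For the two families above this gives the following.

\begin{corollary}\label{cor:response}
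The response rule of $\varphi$ is safe if and only if
\begin{equation}\label{eq:logmean}
\frac{r-1}{\log r}\le\frac ts
\qquad\text{whenever }0<s<t\text{ and }r=\frac{\varphi(t)}{\varphi(s)} .
\end{equation}
This forces $\varphi(t)=O(t\log t)$ as $t\to\infty$. That order is attained by the safe
discretization
$\varphi(t)=(1+\frac{\delta t}2)\bigl(1+\log(1+\frac{\delta t}2)\bigr)$.
\end{corollary}

\begin{corollary}\label{cor:others}
Among selection rules:
\begin{enumerate}[\upshape(1)]
\item Every rule for which $R(t,\nu)/t$ is nonincreasing in $t$ is safe. Examples are
the biological model and imitation with
$K(t,s)=1+\frac{\delta(t-s)}{1+\delta(t+s)}$.
\item No rule that is unchanged when a constant is added to all payoffs is safe.
Examples are exponential weights, the Fermi rule, and the truncations of pairwise
proportional imitation.
\item Convex combinations of safe rules are safe.
\end{enumerate}
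\end{corollary}

\subsection{Skeleton of the proofs}
After two auxiliary lemmas, Section~\ref{sec:safe} treats safe rules. The proof for
unsafe rules starts from the observation that $z\mapsto\log P(e^z)$ is convex, with
gradient proportional to $x\odot u(x)$. Consequently, states $x^n$ on a common level
set of $P$, with payoff vectors $v^n$, must satisfy
\[
(x^n\odot v^n)\cdot(\log x^l-\log x^n)\le0\qquad\text{for all }l,n .
\]
For consecutive states of an orbit, the left-hand side is the integral in
\eqref{eq:safe}. In Section~\ref{sec:cycle} we turn one violation of \eqref{eq:safe}
into a cycle of states and payoff vectors for which all these inequalities are strict
when $l\ne n$. In Section~\ref{sec:chaos} we make the cycle branch and merge again, and
we realize the resulting graph by a game. Section~\ref{sec:relative} uses the same
cycle to prove Theorem~\ref{thm:relative}, and Section~\ref{sec:cor} proves the
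corollaries.

\subsection{Auxiliary results}
Define the \emph{elasticity} of a rule by
$\alpha(t,\nu)=t\,\partial_tR(t,\nu)/R(t,\nu)$. Since $R(\cdot,\nu)$ is increasing with
mean $1$, there is a unique $t_0$ in the convex hull of the support of $\nu$ with
$R(t_0,\nu)=1$. We call it the \emph{neutral payoff} of $\nu$.

\begin{lemma}\label{lem:elastic}
If $\alpha(t,\nu)\le1$ on the convex hull of the support of $\nu$, then
$\int t\log R(t,\nu)\,d\nu\ge0$.
\end{lemma}

\begin{proof}
Write $R=R(t,\nu)$. The quotient $R/t$ is nonincreasing, so $1\le R\le t/t_0$ for
$t\ge t_0$, and $t/t_0\le R\le1$ for $t\le t_0$. In both cases
$(t/t_0)\log R\ge R\log R\ge R-1$. Now integrate.
\end{proof}

\begin{lemma}\label{lem:local}
Let $m\ge2$, $x\in\Xo$, $v\in(0,\infty)^m$ and $p=x\odot v/(x\cdot v)$.
\begin{enumerate}[\upshape(1)]
\item The kernel of $D_vF(x,v)$ is spanned by a positive vector. In particular,
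$F(x,\cdot)$ is a submersion into $\Xo$.
\item Every neighborhood of $p$ in $\Xo$ contains points $\pi_1,\dots,\pi_m$ with
rational coordinates such that $x\odot v=\sum_j\lambda_j\pi_j$ for some $\lambda_j>0$,
and such that the map
\[
\Psi(w)=F(x,U(w)),\qquad
U(w)=\frac1x\odot\sum_j\lambda_je^{\pi_j\cdot w}\pi_j ,
\]
from the hyperplane $x^\perp$ to $\Xo$ is a local diffeomorphism at $w=0$.
\end{enumerate}
\end{lemma}

We call the data in (2) a \emph{local model} at $(x,v)$. Note that $U(0)=v$.

\begin{proof}
(1) The matrix $D_vF$ has zero column sums and negative off-diagonal entries. For
large $c$, the matrix $cI-D_vF$ is positive with column sums $c$. By the
Perron--Frobenius theorem, $c$ is a simple eigenvalue with a positive eigenvector $b$.

(2) Let $\Pi$ be an invertible matrix whose rows $\pi_j$ each sum to $1$. Put
$\lambda=(\Pi^\top)^{-1}(x\odot v)$ and
$H=\Pi^\top\operatorname{diag}(\lambda)\Pi$. Then $DU(0)w=(Hw)/x$. If all
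$\lambda_j>0$, then $H$ is invertible, and by (1) the derivative $D\Psi(0)$ is
injective on $x^\perp$ if and only if
\[
\tau(\Pi):=x\cdot H^{-1}(x\odot b)\ne0 .
\]
The function $\tau$ is rational on the affine space of matrices with unit row sums. It
is not identically zero, because $\tau(I)=\sum_ix_ib_i/v_i>0$. The invertible matrices
with $\lambda>0$ and with rows in the given neighborhood form an open subset of this
space. That subset is nonempty: take $\pi_j=(1-\epsilon)p+\epsilon e_j$, where $e_j$
is the $j$th vertex of $\X$, so that $\lambda=x\odot v$. Hence it contains a rational
matrix with $\tau\ne0$.
\end{proof}

\subsection{Safe rules: convergence}\label{sec:safe}
We prove that (a) implies (b) and (c), together with Theorem~\ref{thm:relative}(1). Fix
a safe rule and a partnership game. For $x\in\X$ let $v=u(x)$, or
$v=\omega u(x)/P(x)$ in the case of relative payoffs. Put
\[
r_i=R(v_i,\nu_{x,v}),\qquad x'=x\odot r,\qquad
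e(x)^2=\sum_ix_i(\log r_i)^2,\quad e(x)\ge0 .
\]
The positive constants $c,C$ below do not depend on $x$. By compactness,
$|\log r_i|\le C$.

Consider the probability measure
$\mu(i_1,\dots,i_k)=A_{i_1\dots i_k}x_{i_1}\cdots x_{i_k}/P(x)$ and the random variable
$S=\log r_{i_1}+\dots+\log r_{i_k}$. Then $P(x')/P(x)=\E_\mu e^S$. Each marginal of
$\mu$ equals $x\odot v/(x\cdot v)$, so \eqref{eq:safe} gives $\E_\mu S\ge0$. Since $S$
is bounded, $e^S\ge1+S+cS^2$. Since $A$ is positive, $\mu$ dominates a fixed multiple
of the product measure $x^{\otimes k}$, under which $\E S^2\ge k\,e(x)^2$. Therefore
\begin{equation}\label{eq:ascent}
P(x')-P(x)\ge c\,e(x)^2 ,
\end{equation}
which proves (b).

Put $y=\sqrt x$, $y'=\sqrt{x'}$ and $\Phi(y)=P(y\odot y)\,e^{k(1-|y|^2)}$. The function
$\Phi$ is analytic on $\R^m$. On the unit sphere it equals $P(x)$, and there
$\partial_i\Phi=2k\,y_i(u_i(x)-P(x))$. Let $t_0$ be the neutral payoff of $\nu_{x,v}$.
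By (R1) and compactness, $|\log r_i|\ge c|v_i-t_0|$. Hence
\[
|\nabla\Phi(y)|^2\le C\sum_ix_i(v_i-t_0)^2\le C\,e(x)^2,\qquad
|y'-y|^2=\sum_ix_i(\sqrt{r_i}-1)^2\le C\,e(x)^2 .
\]
Together with \eqref{eq:ascent}, this gives
\[
\Phi(y')-\Phi(y)\ge c\,|\nabla\Phi(y)|\,|y'-y|,
\qquad\text{and}\qquad
\Phi(y')=\Phi(y)\ \Longrightarrow\ y'=y .
\]
By \cite[Theorem~3.2]{AMA}, a bounded sequence whose consecutive terms satisfy these two
conditions for a real-analytic function is convergent. So every orbit converges to a
fixed point $x^*$.

At $x^*$, every action in use has growth factor $1$, and hence has the neutral payoff.
Suppose that an unused action $j$ has a higher payoff. Then its growth factor exceeds
$1$ near $x^*$. Along an interior orbit, $x_j$ is then positive and eventually
increasing, which contradicts $x_j^*=0$. This proves (c). \qed

\subsection{Unsafe rules: a cycle}\label{sec:cycle}

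\begin{proposition}\label{prop:cycle}
Suppose that $R$ is not safe. Then for arbitrarily large $m$ there are $N\ge5$,
$\sigma\in\PP$, $s>0$ and pairs $(x^n,v^n)\in\Xo\times(0,\infty)^m$, $n\in\Z_N$, such
that
\begin{enumerate}[\upshape(P1)]
\item $\nu_{x^n,v^n}=\sigma$ and $F(x^n,v^n)=x^{n+1}$ for all $n$;
\item $(x^n\odot v^n)\cdot(\log x^l-\log x^n)<0$ whenever $l\ne n$;
\item $\alpha(s,\sigma)>1$, and some action has payoff $s$ at all the times
$n=0,\dots,4$.
\end{enumerate}
\end{proposition}

We arrange the actions in cohorts of staggered ages. A cohort has payoff distribution
exactly $\nu$ for $M$ consecutive steps. It then shrinks to a negligible size, which
gives it time to restore its initial composition, and finally grows back. When $M$ is
large, almost all of the population belongs to cohorts in the first stage.

\begin{proof}
\emph{Step 1: constants.}
Let $\nu$ violate \eqref{eq:safe}. By Lemma~\ref{lem:elastic}, $\alpha(s,\nu)>1$ for
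some $s$. Both strict inequalities survive the addition of a small mass at $s$, so we
may assume that $s$ is an atom of $\nu$. Write $\nu=\sum_{i=1}^J\nu_i[t_i]$ with
$t_1<\dots<t_J$ and $\nu_i>0$. Necessarily $J\ge2$. Put $I=[t_1,t_J]$ and
$\bar t=\sum_i\nu_it_i$. For $\sigma\in\PP$ define
\[
\rho_i=\rho_i(\sigma)=\frac{R(t_i,\sigma)}{\int R(t,\sigma)\,d\nu(t)},
\qquad\text{so that}\qquad\sum_i\nu_i\rho_i=1 .
\]
There are $\kappa,\eta>0$ and an integer $L\ge3$ such that every $\sigma$ supported in
$I$ and within total variation distance $\eta$ of $\nu$ satisfies
\begin{gather}
\sum_i\nu_i\rho_i\log\rho_i\ge\kappa,\qquad
\sum_i\frac{\nu_it_i}{\bar t}\log\rho_i\le-\kappa,\qquad
\sum_i\nu_i\log\rho_i\le-\kappa,\label{eq:drift}\\
R(t_1,\sigma)\le e^{-3\kappa},\qquad R(t_J,\sigma)\ge e^{3\kappa},\qquad
|\log\rho_i|\le L\kappa,\qquad\alpha(s,\sigma)>1.\label{eq:range}
\end{gather}
Indeed, at $\sigma=\nu$ the middle sum in \eqref{eq:drift} is negative by the choice of
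$\nu$, and the other two have the stated signs by strict convexity. Also
$R(t_1,\nu)<1<R(t_J,\nu)$. The claim then follows by continuity. Put
$C_0=2/(1-e^{-2\kappa})$, take any integer
\begin{equation}\label{eq:M}
M>\max\{5,\ C_0/\eta,\ C_0Lt_J/\bar t\,\},
\end{equation}
and let $N=(2L+1)M$.

\emph{Step 2: cohorts.}
Fix $\sigma$ as in Step 1. For a word $a=(a_1,\dots,a_M)\in\{1,\dots,J\}^M$, put
$\nu(a)=\prod_i\nu_{a_i}$ and $S(a)=\sum_i\log\rho_{a_i}$. Define its logarithmic growth
at age $j$ by
\[
\ell_j(a)=
\begin{cases}
\log\rho_{a_{j+1}}, & 0\le j<M,\\
-2\kappa-S(a)/(LM), & M\le j<(L+1)M,\\
2\kappa, & (L+1)M\le j<N .
\end{cases}
\]
We call the ages $j<M$ \emph{active} and the others \emph{passive}. By
\eqref{eq:range}, the second line lies in $[-3\kappa,-\kappa]$, and
$|\ell_j(a)|\le L\kappa$ at all ages. Since $\sum_j\ell_j(a)=0$, the weights
\[
y_j(a)=\nu(a)\exp\bigl(\ell_0(a)+\dots+\ell_{j-1}(a)\bigr)
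\]
are well defined for $j\in\Z_N$. Let $Y_j=\sum_ay_j(a)$. Then $Y_j=1$ for
$0\le j\le M$. For $0\le\tau\le LM$ we have $Y_{N-\tau}=e^{-2\kappa\tau}$ and, by
Jensen's inequality,
\[
Y_{M+\tau}=e^{-2\kappa\tau}\sum_a\nu(a)\bigl(e^{S(a)}\bigr)^{1-\tau/(LM)}
\le e^{-2\kappa\tau}.
\]
So the passive ages have total weight at most $C_0$.

At an active age, assign the payoff $v_j(a)=t_{a_{j+1}}$. Then
$\sum_ay_j(a)[v_j(a)]=\nu$. At a passive age, let $v_j(a)$ be the unique point of $I$
with $R(v_j(a),\sigma)=e^{\ell_j(a)}$; it exists by \eqref{eq:range}.

\emph{Step 3: consistency.}
We now choose $\sigma$ so that it equals the payoff distribution that it generates.
Consider all arrays $(\hat y_j(a),\hat v_j(a))$, indexed by words and passive ages, with
$\hat y\ge0$, $\sum\hat y\le C_0$ and $\hat v\in I$. They form a compact convex set.
Each array defines
\[
\sigma=\frac{M\nu+\sum\hat y_j(a)[\hat v_j(a)]}{M+\sum\hat y_j(a)},
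\]
which is within distance $C_0/M<\eta$ of $\nu$. Step 2 then produces a new array
$(y_j(a),v_j(a))$ in the same set. By (R1) this map is continuous, so Brouwer's theorem
gives a fixed point. At the fixed point, with $Y=\sum_{j\in\Z_N}Y_j$,
\[
\sigma=\frac1Y\sum_{j\in\Z_N}\sum_ay_j(a)[v_j(a)] .
\]
The normalization $\int R(t,\sigma)\,d\sigma=1$ now reads
\[
Y=M\int R(t,\sigma)\,d\nu(t)+\sum_{j=M}^{N-1}Y_{j+1}.
\]
On the other hand, $Y=M+\sum_{j=M+1}^NY_j$. Hence $\int R(t,\sigma)\,d\nu=1$, and
therefore $R(v_j(a),\sigma)=e^{\ell_j(a)}$ at the active ages too.

Take as actions the $m=J^MN$ pairs $(a,j)$ with $j\in\Z_N$, and set
\[
x^n_{(a,j)}=y_{j+n}(a)/Y,\qquad v^n_{(a,j)}=v_{j+n}(a).
\]
Then (P1) holds. So does (P3): use the action $(a,0)$, where $a$ repeats the index of
the atom $s$.

\emph{Step 4: proof of \textup{(P2)}.}
Let $l=n+h$ with $0<h<N$, and put $\|h\|=\min\{h,N-h\}$. The left-hand side of (P2)
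equals $Y^{-1}\sum_j\Gamma_j$, where
\[
\Gamma_j=\sum_ay_j(a)\,v_j(a)\,\bigl(\log y_{j+h}(a)-\log y_j(a)\bigr).
\]
Since $|\ell_j(a)|\le L\kappa$, the passive ages contribute at most
$C_0t_JL\kappa\|h\|$ in total.

Fix an active age $j$. Under the probability measure $y_j(a)v_j(a)/\bar t$, the letters
of $a$ are independent. The first $j$ letters have law $(\nu_i\rho_i)$, the next one
has law $(\nu_it_i/\bar t)$, and the remaining ones have law $(\nu_i)$. By
\eqref{eq:drift} and the definition of $\ell$,
\[
\E\,\ell_{j'}\le-\kappa\quad\text{for }j\le j'<(L+1)M,
\qquad
\E\,\ell_{j'}\ge\kappa\quad\text{for all other }j' .
\]
Thus, going once around $\Z_N$ from $j$, the quantity $\E\log y_{j'}$ first falls by at
least $\kappa$ per step, and then rises by at least $\kappa$ per step until it returns
to its initial value. It follows that $\Gamma_j\le-\bar t\kappa\|h\|$. Altogether,
\[
\sum_j\Gamma_j\le\kappa\|h\|\,(C_0Lt_J-M\bar t),
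\]
which is negative by \eqref{eq:M}.
\end{proof}

By (P2), the states $x^n$ are distinct. In the next two subsections we replace the
action in (P3) by $B$ \emph{clones}, which share its mass equally and receive its payoff
at all times. This preserves (P1)--(P3) and does not change $N$. We keep the notation
$(x^n,v^n)$ for the enlarged cycle.

\subsection{Unsafe rules: chaos}\label{sec:chaos}
Let $R$ be unsafe and let $B\ge2$. Consider the directed graph with vertices
$0$, $(1,1),\dots,(1,B)$, $2,\dots,N-1$ and edges
\[
0\to(1,b)\to2\to3\to\dots\to N-1\to0\qquad(b=1,\dots,B).
\]

\emph{Step 1: folding.}
For small $\theta>0$, obtain $x^{(1,1)}$ from $x^1$ by multiplying the mass of the first
clone by $1+(B-1)\theta$ and the mass of each other clone by $1-\theta$. By
Lemma~\ref{lem:local}(1) and the implicit function theorem, there is a payoff vector
$v^{(1,1)}$, tending to $v^1$ as $\theta\to0$, with $F(x^{(1,1)},v^{(1,1)})=x^2$. Define
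$(x^{(1,b)},v^{(1,b)})$ by exchanging clones $1$ and $b$. Since $F$ commutes with
relabelings and $x^2$ is symmetric in the clones,
\[
F(x^{(1,b)},v^{(1,b)})=x^2\qquad\text{for all }b .
\]

We claim that, for small $\theta$,
\begin{equation}\label{eq:position}
(x^\gamma\odot v^\gamma)\cdot(\log x^{\gamma'}-\log x^\gamma)<0
\qquad\text{for all vertices }\gamma\ne\gamma' .
\end{equation}
This follows from (P2) by continuity, except when $\gamma=(1,b)$ and $\gamma'=(1,b')$.
In that case write $(x,v)=(x^{\gamma},v^{\gamma})$ and $\sigma_\theta=\nu_{x,v}$, and
use $b,b'$ as indices for the two clones. They have equal mass in $x^2$, so
\[
x_b\,R(v_b,\sigma_\theta)=x_{b'}\,R(v_{b'},\sigma_\theta).
\]
As $x_b>x_{b'}$, we get $v_b<v_{b'}$. Both payoffs tend to $s$, and
$\sigma_\theta\to\sigma$. By (P3), $t/R(t,\sigma_\theta)$ is strictly decreasing on a
fixed neighborhood of $s$ when $\theta$ is small. Hence $x_bv_b>x_{b'}v_{b'}$. The
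left-hand side of \eqref{eq:position} equals
$-(x_bv_b-x_{b'}v_{b'})\log(x_b/x_{b'})$, so it is negative.

\emph{Step 2: local models.}
The order of the choices matters here. First, using (P2), choose a local model at
$(x^0,v^0)$ such that $\pi^0_j\cdot(\log x^l-\log x^0)<0$ for all $j$ and all
$l\in\Z_N\setminus\{0\}$. Its map $\Psi_0$ sends a neighborhood of $0$
diffeomorphically onto a neighborhood of $x^1$. Next, fix $\theta$ so small that
\eqref{eq:position} holds, that all the $x^{(1,b)}$ lie in this neighborhood, and that
$\pi^0_j\cdot(\log x^{(1,b)}-\log x^0)<0$ for all $j$ and $b$. Finally, using
\eqref{eq:position}, choose local models at the other vertices so that
\begin{equation}\label{eq:separate}
\pi^\gamma_j\cdot(\log x^{\gamma'}-\log x^\gamma)<0
\qquad\text{for all $j$ and all }\gamma\ne\gamma' .
\end{equation}
For each edge $\gamma\to\gamma'$ there is now a point
$w_{\gamma\gamma'}\in(x^\gamma)^\perp$ at which $\Psi_\gamma$ is a local diffeomorphism
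and takes the value $x^{\gamma'}$. For $\gamma\ne0$ this point is the origin.

\emph{Step 3: the game.}
Let $k$ run through the integers for which all the vectors $k\pi_j^\gamma$ are integral,
and define
\begin{equation}\label{eq:game}
P_k(x)=\sum_\gamma\sum_j\lambda^\gamma_j\,(x/x^\gamma)^{k\pi^\gamma_j}
+\frac1k\,(\one\cdot x)^k .
\end{equation}
This is a partnership game with $k$ players. On $\Xo$ its payoff vector is
\[
u(x)=\frac1x\odot\sum_\gamma\sum_j\lambda_j^\gamma\,
(x/x^\gamma)^{k\pi_j^\gamma}\,\pi_j^\gamma+\frac1k\one .
\]
Introduce the charts
\[
h_\gamma(w)=\frac{x^\gamma\odot e^{w/k}}{x^\gamma\cdot e^{w/k}},
\qquad w\in(x^\gamma)^\perp .
\]
All the following limits are taken as $k\to\infty$, in $C^1$ on bounded sets of $w$.
We have $h_\gamma\to x^\gamma$ and
$k\log(x^\gamma\cdot e^{w/k})\to x^\gamma\cdot w=0$. Hence, at $x=h_\gamma(w)$, the
monomial $(x/x^\gamma)^{k\pi_j^\gamma}$ tends to $e^{\pi_j^\gamma\cdot w}$. By
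\eqref{eq:separate}, the monomials belonging to other vertices tend to $0$. Therefore
$u\circ h_\gamma\to U_\gamma$, and by (R2),
\begin{equation}\label{eq:limit}
f\circ h_\gamma\to\Psi_\gamma .
\end{equation}

\emph{Step 4: symbolic dynamics.}
Let $D_\gamma\subset(x^\gamma)^\perp$ be the closed ball about $0$ of radius
$1+\max|w_{\gamma'\gamma''}|$, the maximum being over all edges. On $D_\gamma$, the map
$h_\gamma$ has Lipschitz constant $O(1/k)$, and $h_\gamma(0)=x^\gamma$. In particular,
the sets $h_\gamma(D_\gamma)$ are pairwise disjoint for large $k$.

Fix an edge $\gamma\to\gamma'$. By \eqref{eq:limit} and the inverse function theorem,
$f\circ h_\gamma$ has, for large $k$, an inverse branch that is defined on a fixed
neighborhood of $x^{\gamma'}$, takes values within distance $1$ of $w_{\gamma\gamma'}$,
and has a Lipschitz constant bounded independently of $k$. Composing it with
$h_{\gamma'}$ gives a map
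\[
g_{\gamma\gamma'}\colon D_{\gamma'}\to D_\gamma
\qquad\text{with}\qquad
f\circ h_\gamma\circ g_{\gamma\gamma'}=h_{\gamma'}
\]
and with Lipschitz constant $O(1/k)$. Fix $k$ so large that all these maps are
contractions. To an infinite path $\gamma_0\to\gamma_1\to\cdots$ assign the state
\[
h_{\gamma_0}\Bigl(\lim_{n\to\infty}
g_{\gamma_0\gamma_1}\circ\dots\circ g_{\gamma_{n-1}\gamma_n}(0)\Bigr).
\]
This assignment is continuous and intertwines the shift with $f$. It is injective,
because the $n$th iterate of the state lies in $h_{\gamma_n}(D_{\gamma_n})$. On the
paths starting at $0$, the $N$th power of the shift is the full shift on $B$ symbols.
This proves the last assertion of Theorem~\ref{thm:main}.

\emph{Step 5: the equivalences.}
The full shift is Li--Yorke chaotic, and a scrambled set for $f^N$ is also one for $f$.
So (d) implies (a). Clearly (c) implies (d), and Section~\ref{sec:safe} shows that (a)
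implies (b) and (c).

It remains to show that (b) fails if (a) does. Let $x$ and $v$ list the weights and the
atoms of a distribution violating \eqref{eq:safe}, and put $x'=F(x,v)$. Then
$(x\odot v)\cdot(\log x'-\log x)<0$. Choose a local model at $(x,v)$ with
$\pi_j\cdot(\log x'-\log x)<0$ for all $j$, and an integer $k\ge2$ with all $k\pi_j$
integral. The polynomial $P_0(y)=\sum_j\lambda_j(y/x)^{k\pi_j}$ satisfies
$\frac1k\nabla P_0(x)=v$ and $P_0(x')<P_0(x)$. By continuity, the partnership game
$P(y)=P_0(y)+\epsilon(\one\cdot y)^k$ has $P(f(x))<P(x)$ for small $\epsilon>0$. This
completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Unsafe rules: relative payoffs}\label{sec:relative}
We prove parts (2) and (3) of Theorem~\ref{thm:relative}. Take a cycle from
Proposition~\ref{prop:cycle} with $m_0>d$ actions, and use $B=m_0$ clones, so that
$m=2m_0-1$. Let $\omega$ be the mean of $\sigma$, and put
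$p^n=x^n\odot v^n/\omega\in\Xo$. Let $\pr$ be the orthogonal projection onto
$Z=\one^\perp$, and write $x(z)=e^z/(\one\cdot e^z)$.

For any game, the relative payoff vector at $x=x(z)$ is $\omega\,p(z)/x$, where
\[
p(z)=\nabla_z\,\tfrac1k\log P(e^z).
\]
Accordingly, for small $w,q\in Z$ define
\[
H_n(w,q)=\pr\Bigl(\log F\bigl(x,\ \omega(p^n+q)/x\bigr)-\log x^{n+1}\Bigr),
\qquad x=x(\log x^n+w).
\]
This map is $C^1$ and vanishes at $(0,0)$. Let $X_n$ and $Q_n$ be its derivatives there
with respect to $w$ and $q$. A nonzero $q\in Z$ has entries of both signs, so
Lemma~\ref{lem:local}(1) shows that $Q_n$ is invertible.

The next lemma uses the charts $h_n(w)=x(\log x^n+\eta w)$, $w\in Z$, where $\eta>0$ is
a new parameter.

\begin{lemma}\label{lem:realize}
For $n\in\Z_N$, let $D_n\subset Z$ be a closed ball about $0$, and let $\Lambda_n$ be a
smooth function on $Z$ whose Hessian is positive definite on $2D_n$. Put
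\[
L_n(w)=X_nw+Q_n\nabla\Lambda_n(w).
\]
For every $\epsilon>0$ there are $\eta>0$ and a partnership game such that the sets
$h_n(D_n)$ are pairwise disjoint and, for each $n$, the map
$h_{n+1}^{-1}\circ f_\omega\circ h_n$ is $\epsilon$-close to $L_n$ in $C^1(D_n)$.
\end{lemma}

The approximation used below is the Laplace method, familiar from toric Bergman kernels
\cite{SZ}.

\begin{proof}
For $z=\log x^n+\eta w$ we have
\[
h_{n+1}^{-1}\circ f_\omega\circ h_n(w)=\eta^{-1}H_n\bigl(\eta w,\ p(z)-p^n\bigr).
\]
If $p(z)=p^n+\eta\nabla\Lambda_n(w)$, the right-hand side tends to $L_n$ in $C^1(D_n)$
as $\eta\to0$. So it suffices, for each fixed small $\eta$, to find games for which $p$
approximates $\nabla\psi_n$ in $C^1$ on $\log x^n+\eta D_n$, for all $n$ at once, where
\[
\psi_n(z)=p^n\cdot(z-\log x^n)+\eta^2\Lambda_n\bigl(\pr(z-\log x^n)/\eta\bigr).
\]

The gradient $\nabla\psi_n$ maps $\log x^n+2\eta D_n$ diffeomorphically onto a compact
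set $\Pi_n\subset\Xo$. Let $z_\pi$ denote the preimage of $\pi\in\Pi_n$, and define
\[
P_k(x)=\sum_n\ \sum_{\pi\in\Pi_n,\ k\pi\in\Z^m}
e^{k(\psi_n(z_\pi)-\pi\cdot z_\pi)}\,x^{k\pi}+e^{-k^2}(\one\cdot x)^k .
\]
Give each monomial $x^{k\pi}$ of $P_k$ a probability proportional to the value of its
term at $x=e^z$. Then $p(z)$ is the mean of $\pi$, and $Dp(z)$ is $k$ times its
covariance.

Fix $z\in\log x^n+\eta D_n$ and put $\pi_0=\nabla\psi_n(z)$. This point is in the
interior of $\Pi_n$, uniformly in $z$. A term of the $n$th inner sum equals
$\exp\bigl(k\psi_n(z)-k\,b(\pi)\bigr)$, where
\[
b(\pi)=\psi_n(z)-\psi_n(z_\pi)-\pi\cdot(z-z_\pi).
\]
By smoothness and strong convexity, $b(\pi)\ge c|\pi-\pi_0|^2$ on $\Pi_n$, and
\[
b(\pi)=\tfrac12(\pi-\pi_0)\cdot\bigl(\nabla^2\psi_n(z)|_Z\bigr)^{-1}(\pi-\pi_0)
+O(|\pi-\pi_0|^3).
\]
In the variable $\sqrt k(\pi-\pi_0)$, the moments of order at most two are therefore
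ratios of Riemann sums of mesh $k^{-1/2}$ with a Gaussian majorant. They converge,
uniformly in $z$, to the moments of the centered Gaussian law with covariance
$\nabla^2\psi_n(z)$.

The other terms are negligible. Indeed $\psi_n(z)=O(\eta)$, while for $l\ne n$ the
$l$th inner sum has polynomially many terms, each of size
\[
\exp\bigl(k\,(p^l\cdot(\log x^n-\log x^l)+O(\eta))\bigr).
\]
By (P2), these are exponentially smaller than the $n$th sum when $\eta$ is small. The
last term of $P_k$ is smaller still. Hence $p\to\nabla\psi_n$ and
$Dp\to\nabla^2\psi_n$ uniformly as $k\to\infty$.
\end{proof}

It remains to choose the functions $\Lambda_n$. The idea is to use the differences
between clones as a memory, which can be written, read and erased.

Split $Z=V\oplus W$ orthogonally. Here $V$ consists of the vectors that are constant on
the clones, and $W$ of those that vanish outside the clones. Both spaces have dimension
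$m_0-1$. Fix an isometry $T\colon W\to V$. The maps $X_n$ and $Q_n$ commute with
permutations of the clones, hence with averaging over them, so they preserve $V$ and
$W$. For two clones $b,b'$, with $v=\omega(p^n+q)/x$,
\[
H_n(w,q)_b-H_n(w,q)_{b'}=w_b-w_{b'}+\log R(v_b,\nu_{x,v})-\log R(v_{b'},\nu_{x,v}).
\]
Linearizing this identity and using (P3), we find that for $n=0,\dots,4$,
\[
X_n|_W=(1-\alpha)I,\qquad Q_n|_W=\beta_nI,\qquad
\text{where }\alpha=\alpha(s,\sigma)>1,\quad\beta_n=\alpha/p^n_b>0 .
\]
Fix $a>0$ so large that all the maps $E_n=(X_n+aQ_n)|_V$ are invertible. Write
$w=(\xi,\zeta)\in V\times W$. Given a smooth map $g\colon V\to W$ and a number
$\gamma>0$, put $\Lambda_n=\frac a2|\xi|^2+\tilde\Lambda_n$, with $\tilde\Lambda_n$ as
in the following table. An asterisk marks a component that we do not need.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|l|l}
n & \tilde\Lambda_n(\xi,\zeta) & \text{effect of }L_n\\ \hline
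0,\,4 & \frac{\alpha-1}{2\beta_n}|\zeta|^2
 & (\xi,\zeta)\mapsto(E_n\xi,\ 0)\\
1 & \frac a2|\zeta|^2+\gamma\,\zeta\cdot g(\xi)
 & (\xi,0)\mapsto(E_1\xi,\ \beta_1\gamma\,g(\xi))\\
2 & \frac{\alpha-1+1/(\beta_1\gamma)}{2\beta_2}|\zeta|^2
 & (\xi,\zeta)\mapsto(E_2\xi,\ \zeta/(\beta_1\gamma))\\
3 & \frac a2|\zeta|^2+\frac a2\,\xi\cdot T\zeta
 & (\xi,\zeta)\mapsto(E_3\xi+\frac a2Q_3T\zeta,\ *)\\
5,\dots,N-1 & \frac a2|\zeta|^2
 & (\xi,0)\mapsto(E_n\xi,\ 0)
\end{array}
\]
For $n\ne1$, the function $\Lambda_n$ is a positive definite quadratic form; for
$n=0,4$ this uses $\alpha>1$. The composition is
\[
L_{N-1}\circ\dots\circ L_0(\xi,\zeta)=
\Bigl(E_{N-1}\cdots E_4\bigl(E_3E_2E_1E_0\xi+\tfrac a2Q_3T\,g(E_0\xi)\bigr),\ 0\Bigr).
\]
It does not depend on $\gamma$, and all the linear maps in it are invertible. Identify
$\R^d$ with a subspace of $V$. We can then choose $g$ so that the composition is the
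orthogonal projection onto $\R^d$ followed by $G$.

Let $D_0$ be the unit ball, and let $D_1$ contain $L_0(D_0)$ in its interior. Take
$\gamma$ so small that the Hessian of $\Lambda_1$ is positive definite on $2D_1$. Then
choose $D_2,\dots,D_{N-1}$ so that each $D_{n+1}$ contains $L_n(D_n)$ in its interior.
Lemma~\ref{lem:realize} with small $\epsilon$ now gives part (2), with $h=h_0$.

For part (3), first take $G=0$. For small $\varepsilon$ the return map is a contraction
of $D$, and its fixed point gives an attracting orbit of period $N$. Next take $d=2$,
identify $\R^2$ with $\mathbb C$, and let $G(\xi)=\xi^2/(2|\xi|^2)$ for
$|\xi|\ge\frac14$. For small $\varepsilon$, the return map sends the open set
\[
\bigl\{(\xi,\xi'):\ \tfrac25<|\xi|<\tfrac35,\ |\xi'|<\tfrac1{10}\bigr\}
\]
into itself. In the coordinates $(\arg\xi,|\xi|,\xi')$, its derivative is uniformly
close to $\operatorname{diag}(2,0,\dots,0)$. It therefore preserves the cone of vectors
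whose first component is at least as large as the norm of the others, and multiplies
that component by at least $3/2$. So every orbit from this set has top Lyapunov
exponent at least $\frac1N\log\frac32$ under $f_\omega$. \qed

\subsection{Proofs of the corollaries}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:response}]
For $\nu=(1-\epsilon)[s]+\epsilon[t]$, the integral in \eqref{eq:safe} equals
$\epsilon\,(t\log r-s(r-1))+O(\epsilon^2)$. So \eqref{eq:logmean} is necessary.

Conversely, assume \eqref{eq:logmean}. Let $t_0$ be the neutral payoff of $\nu$, so that
$R=\varphi(t)/\varphi(t_0)$. It suffices to show that $t\log R\ge t_0(R-1)$ for all $t$,
and then to integrate. For $t>t_0$ this is \eqref{eq:logmean}. For $t<t_0$, put
$r=1/R>1$. The classical inequality $(r-1)/\log r\ge\sqrt r$ gives
\[
\frac{t_0}t\ge\frac{r-1}{\log r}\ge\sqrt r\ge\frac{r\log r}{r-1},
\]
which rearranges to the required bound.

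With $s=1$, the same classical inequality and \eqref{eq:logmean} give $r\le t^2$, and
hence $r\le1+2t\log t$. For the example, put
$q=(1+\frac{\delta t}2)/(1+\frac{\delta s}2)\in(1,t/s]$. Then $r\le q(1+\log q)$. Since
$(r-1)/\log r$ increases with $r$, it is enough to check that $r-1\le q\log r$ at
$r=q(1+\log q)$. With $\tau=\log q$, this reads $1-e^{-\tau}\le\log(1+\tau)$, which
follows by comparing derivatives.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:others}]
Part (1) is Lemma~\ref{lem:elastic}. For the imitation example, note that
$K(t,s)/t=(2\delta+1/t)/(1+\delta(t+s))$ decreases in $t$. For part (2), take any $\nu$
with at least two atoms. Strict concavity of the logarithm gives
$\int\log R\,d\nu<0$. Translating $\nu$ by $c$ adds $c\int\log R\,d\nu$ to the integral
in \eqref{eq:safe}, which therefore becomes negative for large $c$. Part (3) follows
from the concavity of the logarithm, since the conditions of
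Definition~\ref{def:rule} are preserved by convex combinations.
\end{proof}

\section{Discussion}

For the selection rules of Definition~\ref{def:rule}, three properties coincide when
they are required in all partnership games: increase of the mean payoff, convergence to
equilibrium, and absence of chaos. One inequality decides all three. The biological
model passes this test because its growth factor rises no faster than the payoff
itself. Exponential weights and truncated proportional imitation fail it because they
ignore the level of payoffs, and imitation becomes safe once payoff differences are
suitably divided by that level. The congestion games of \cite{FM} are generally not
partnership games, but the criterion has a direct meaning there too. In those games
$x\odot u(x)/(x\cdot u(x))$ is the mixed equilibrium at every interior state, so
\eqref{eq:safe} says that the relative entropy of the equilibrium with respect to the
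current state never increases.

The classification is a worst-case one over all numbers of players and all payoff
scales. It does not identify the rules that converge when either of these is bounded,
and it does not cover rules with memory. We also do not know whether every unsafe rule
has a chaotic attractor in some partnership game when payoffs are absolute rather than
relative.

\end{document}
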